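# HOW MANY FIELD LINES DOES A FINITE CAPACITOR CHAIN LOSE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacitor Chain Field Matching (C²FM) moves one distribution on $\mathbb R^D$ to another along the electric field of an infinite chain of plates. Its training objective uses a chain cut off after $C$ capacitors on each side, whose field is accurate to $O(C^{-D})$. We determine the error of the distribution that this finite chain generates, and find that it is much larger. First, if source and target have different means, the total variation error is asymptotic to an explicit constant times $C^{-D/(D+1)}$. The $W_1$ error tends to a positive limit, and the $W_2$ error diverges. In general the exponent is $kD/(D+k)$, where $k$ is the lowest degree of a harmonic polynomial that distinguishes the two distributions. Second, matching bounds with absolute constants show that high dimension does not remove the loss. Finally, by deleting most capacitors and reweighting the rest, we reach error $\varepsilon$ with $O(\log^2(1/\varepsilon))$ capacitors in every dimension.

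## 1 INTRODUCTION

Electrostatic generative models treat data as electric charge and produce samples by following field lines. Poisson Flow Generative Models (Xu et al., 2022) do this for noise-to-data generation. Electrostatic Field Matching (Kolesov et al., 2025, EFM) connects two data distributions by placing them on the plates of a capacitor, but some of its lines leave the region between the plates.

Capacitor Chain Field Matching (Anonymous, 2026, C²FM) confines the lines by repeating the capacitor periodically. Its transport theorem concerns the infinite chain. Its training procedure uses a finite chain, and the law from which it samples plate copies cannot be normalized for an infinite one. The link between the two is a uniform $O(C^{-D})$ bound on the field, which suggests that truncation is harmless for high-dimensional data.

A generative model, however, is judged by its samples. **What distribution does the finite chain generate, and how far is it from the target?**

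We show that the error comes from rare lines that travel far sideways. At that distance the ideal axial field is exponentially small, so even a tiny truncation error pushes these lines out of the slab.

Our **contributions** are:

- We find the exact asymptotics of the total variation and Wasserstein errors, and the limiting distribution of the lost samples (§3.2).
- For distributions with different means, we determine the error up to absolute constants, uniformly in the dimension (§3.3).
- We construct a thinned chain that needs $O(\log^2(1/\varepsilon))$ capacitors, where plain truncation needs at least order $1/\varepsilon$ (§5).

## 2 BACKGROUND

We fix notation in §2.1 and recall the known truncation guarantees in §2.2.

### 2.1 Electrostatics

Throughout, $D\ge2$, $L>0$ is the plate gap, and $P,Q$ are smooth, compactly supported probability densities on $\mathbb R^D$. Smoothness only serves to make field lines classical, and no bound depends on it. Choose $\rho$ with $|x|^2+L^2\le\rho^2$ on both supports, and set

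$$m=\int x\,(P-Q)\,dx,\qquad H=(2C+1)L.$$

We write $B_r$ for the centered ball in $\mathbb R^D$ and $S_D$ for the area of the unit sphere in $\mathbb R^{D+1}$. The letters $c,K$ denote positive absolute constants that may change from line to line.

The doubled Coulomb potential and the Poisson kernel are

$$G(x,z)=\frac{2\,(|x|^2+z^2)^{-\frac{D-1}2}}{(D-1)S_D},\qquad \Pi_h(x)=-\partial_zG(x,h)=\frac{2h}{S_D(|x|^2+h^2)^{\frac{D+1}2}}.$$

For $h>0$, $\Pi_h$ is a radially decreasing probability density.

### 2.2 Capacitor Chain Field Matching

The $n$-th capacitor carries charge $P$ at height $2nL$ and $-Q$ at height $(2n+1)L$. Let $\mathbf E_C$ be the field of the capacitors with $|n|\le C$. We work with $F=2\mathbf E_C=-\nabla\Phi$, where

$$\Phi(\cdot,z)=V(\cdot,z)*P-V(\cdot,z-L)*Q,\qquad V(x,z)=\sum_{|n|\le C}G(x,z-2nL).\tag{1}$$

A sample is generated by following the line from $(x,0)$, with $x\sim P$, until it reaches $z=L$. Boundary values are always taken from inside the slab $0<z<L$.

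**Limitations of the known guarantees.** Anonymous (2026) proves two truncation results.

1. **Field convergence** (Theorem B.1). The field converges uniformly at rate $O(C^{-D})$. This does not control its direction where it is weak.
2. **Stability of one line** (Theorem B.2). A truncated line stays near the ideal one, given a lower bound on the axial field and a Lipschitz bound along it. These constants depend on the line, so they give no rate for the output distribution.

## 3 THE OUTPUT OF A FINITE CHAIN

### 3.1 What the Finite Chain Transports

The finite chain is an exact transport between two other measures.

**Proposition 3.1 (Finite-chain transport).** *The axial field $F_z$ is positive on the closed slab. The field lines define a diffeomorphism $T_C$ of $\mathbb R^D$, from $z=0$ to $z=L$, and*

$$(T_C)_\#\big(P+\Pi_H*Q\big)=Q+\Pi_H*P.\tag{2}$$

The proof is in Appendix A. We call the two added terms the *background*. Each has mass one for every $C$, although its density is at most

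$$g=\Pi_H(0)=\frac{2}{S_DH^D}.$$

The generated distribution and its error are

$$Q_C=(T_C)_\#P,\qquad \varepsilon_C=\operatorname{TV}(Q_C,Q)=\int(Q_C-Q)_+ .$$

The error arises because data and background exchange mass on the way.

### 3.2 Sharp Asymptotics

Let $k\ge1$ be the lowest degree of a harmonic polynomial whose integrals under $P$ and $Q$ differ. Thus $k=1$ exactly when $m\ne0$. Let $N$ be the fundamental solution of $-\Delta$ in $\mathbb R^D$. For $k<\infty$, the leading multipole of $P-Q$ is

$$u(y)=\frac1{k!}\int(-x'\cdot\nabla)^kN(y)\,(P-Q)(x')\,dx'.$$

Let $\Omega$ be the set of $y\ne0$ whose trajectory under $y'=\nabla u(y)$ reaches the origin before time $1$.

**Theorem 3.2 (Sharp truncation error).** *Fix $D,L,P,Q$ with $k<\infty$, and put $R=g^{-1/(D+k)}$. The set $\Omega$ is bounded and has positive volume. As $C\to\infty$,*

$$g^{-1}(Q_C-Q)_+(Ry)\longrightarrow\mathbf 1_\Omega(y)\quad\text{in }L^1(dy),\tag{3}$$

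*with supports eventually inside a fixed ball. Consequently, for $1\le p<\infty$,*

$$\varepsilon_C\sim|\Omega|\,R^{-k}\asymp C^{-\frac{kD}{D+k}},\qquad W_p^p(Q_C,Q)\sim R^{p-k}\int_\Omega|y|^p\,dy.\tag{4}$$

*If $k=\infty$, then $\varepsilon_C=O(C^{-D}\log^DC)$.*

The lost samples therefore fill $R\Omega$ uniformly, and $Q_C\to Q$ in $W_p$ if and only if $p<k$.

Heuristically, a fraction of order $r^{-k}$ of the lines reaches distance $r$, while the background flux through $B_r$ is of order $gr^D$. The two are equal at $r=R$.

**Corollary 3.3 (Different means).** *If $m\neq0$, then $\varepsilon_C\sim\kappa_D\,(|m|/H)^{D/(D+1)}$, where*

$$\kappa_D=\frac{D+1}{D}\,\frac{S_{D-2}}{S_{D-1}}\left(\frac{2S_{D-1}}{S_D}\int_0^\pi\sin^{D^2-2}\theta\,d\theta\right)^{\frac1{D+1}}.$$

*Moreover, $W_1(Q_C,Q)/|m|$ tends to a positive constant depending only on $D$, and $W_p(Q_C,Q)\to\infty$ for every $p>1$.*

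Both statements are proved in Appendix B.

As an example, take either planar mixture task of Anonymous (2026), with the Gaussian components cut off radially. The means agree and the moments of $x_1^2-x_2^2$ differ, so $k=D=2$. The field error is $O(C^{-2})$, the sampling error has order $C^{-1}$, and the $W_2$ error has a positive limit.

### 3.3 Dependence on the Dimension

Theorem 3.2 fixes $D$ and lets $C$ grow. It leaves open whether a short chain becomes accurate when $D$ is large. The next theorem rules this out.

**Theorem 3.4 (Dimension-uniform error).** *There are absolute constants $c,K,K_0>0$ such that the following hold for all $D\ge2$.*

*(a) For every $C$, $\varepsilon_C\le K(\rho/H)^{2/3}$.*

*(b) Suppose $m\ne0$ and $H\ge K_0\rho^3/|m|^2$. Then, with $\delta=|m|/H$,*

$$c\le\frac{\varepsilon_C}{\delta^{D/(D+1)}\sqrt{\min\{D,\log(1/\delta)\}}}\le K.\tag{5}$$

The proof is in Appendix C. The condition on $H$ does not involve $D$. Once $D\ge\log(1/\delta)$, the error has order $\delta\sqrt{\log(1/\delta)}$ and no longer improves with the dimension. Throughout the range of (b), accuracy $\varepsilon$ requires at least $c|m|/(L\varepsilon)$ capacitors.

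## 4 RELATION TO OTHER METHODS

The closest results are the two truncation bounds in §2.2. Our theorems are consistent with them, and we know of no earlier rate in $C$ for the generated distribution. Proposition 3.1 adapts the reflection and maximum-principle argument that Anonymous (2026) uses for the infinite chain. Reading a positive axial field as a transported density goes back to Xu et al. (2022) and is developed by Shlenskii et al. (2026). The transport theorems of Kolesov et al. (2025), Manukhov et al. (2026) and Lee et al. (2026) concern exact constructions.

Long excursions are familiar in hydrodynamics. Kurowski et al. (1994) and Koplik et al. (1994) found power-law transit times in planar dipole and multipole flows, and the scaling behind (4) is of the same kind. Here the background supplies the time cutoff. We must also separate data lines from background lines that pass through the data region, where no multipole approximation holds.

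Truncated image-charge series have been analyzed in molecular simulation (Gan et al., 2024), where the concern is energies and forces. The construction in §5 combines two classical ideas: moment matching on dyadic blocks, as in the fast multipole method (Greengard & Rokhlin, 1987), and positive quadrature through Carathéodory's theorem (Tchakaloff, 1957). What we add is a dimension-free guarantee for the samples.

## 5 A THINNED CHAIN

Plain truncation needs a long chain, but distant capacitors can be represented by a few heavier ones. Multiply the charges of the $n$-th capacitor by a weight $w_n\ge0$, with $w_0=1$ and $w_{-n}=w_n$.

The axial field may now change sign. We therefore follow each line until it first leaves the open slab, and record a failure if it does not enter the slab or does not exit at $z=L$. Failures count fully toward the total variation error.

**Theorem 5.1 (Polylogarithmic chain).** *Let $C=2^J-1$ with $J\ge1$. There are weights $(w_n)_{|n|\le C}$ as above, depending only on $J$, with at most $6J^2+1$ nonzero entries, such that for all $D,L,P,Q$ the total variation error is at most $K(\rho/H)^{2/3}$.*

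Hence $O\big(\log^2(\rho/(L\varepsilon))\big)$ capacitors give error $\varepsilon\le1/2$. The weights are found once, by linear programming. Because they are nonnegative, the associated Coulomb kernel is still a mixture of Cauchy densities. The proof is in Appendix D.

## 6 DISCUSSION AND LIMITATIONS

The sampling error of a finite chain is set by the first harmonic moment in which source and target differ. When the means differ, it decays more slowly than $1/C$ in every dimension.

Our results concern exact fields and raw endpoints. A final denoising step that maps endpoints into a bounded set removes the Wasserstein divergence. The image experiments of Anonymous (2026) also switch to a Fourier form of the infinite sum at large distances, so they are not literal truncations. That switch was introduced for floating-point reasons, and our results give a second reason for it.

We have not optimized the absolute constants. We do not prove that $\log^2(1/\varepsilon)$ capacitors are necessary. The thinned chain may need a signed axial head in training, and we report no experiments.

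## A FLUX IDENTITIES

*Proof of Proposition 3.1.* Since $P,Q$ are smooth, $F$ is smooth on the closed slab. Put $v=-\partial_zV$, which is odd in $z$. Then

$$F_z(\cdot,z)=v(\cdot,z)*P+v(\cdot,L-z)*Q.$$

As $z\downarrow0$, the terms $\pm n$ of $v$ cancel and the term $n=0$ tends to a Dirac mass. At $z=L$ the sum telescopes to $\Pi_H$. So the boundary values of $F_z$ are the two densities in (2). They are positive, and $F_z$ is harmonic and vanishes at infinity. The maximum principle gives $F_z>0$.

For $x\ne0$, oddness gives $v(x,0)=\partial_z^2v(x,0)=0$. The error of linear interpolation therefore satisfies

$$\Big|v(x,z)-\frac zL\Pi_H(x)\Big|\le L^2\int_0^L|\partial_z^4V(x,h)|\,dh,\qquad 0\le z\le L.\tag{6}$$

For fixed $C$, this gives $F_z\sim(2H/S_D)|x|^{-D-1}$ at infinity. Neutrality gives $F_x=O(|x|^{-D-1})$. Hence the slope $F_x/F_z$ is smooth and bounded, and its flow is a diffeomorphism.

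Finally, $\operatorname{div}F=0$ is the continuity equation for the density $F_z$ with velocity $F_x/F_z$. This proves (2). □

Our nonasymptotic upper bounds use the following lemma.

**Lemma A.1 (Flux bound).** *Let $r>\rho$ and $\mathcal K=\overline{B_r}\times[0,L]$. Let $F$ be smooth and divergence-free on the closed slab, with $F_z=P+f_0$ at $z=0$ and $F_z=Q+f_1$ at $z=L$. Write $F_r=F_x\cdot x/|x|$. Then the sampler of §5 has total variation error at most*

$$\int_{B_r}(f_0)_-+\int_{B_r}(f_1)_++\int_0^L\!\!\int_{|x|=r}(F_r)_+\,dS\,dz.\tag{7}$$

*Proof.* The flow preserves volume and $\mathcal K$ has finite volume, so almost every entering line exits. By the area formula, lines that meet an edge or touch the boundary tangentially carry no flux. Thus the first-exit map sends the inward flux measure to the outward flux measure.

Launch the mass $P'=\min\{P,(P+f_0)_+\}$. The mass that is not launched, plus the mass that exits through the bottom, is at most

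$$\int_{B_r}\big[P-P'+(P+f_0)_-\big]=\int_{B_r}(f_0)_-.$$

The mass that exits through the side is at most the last term of (7). The rest exits through the top, with a density $\nu\le Q+(f_1)_+$. The output law dominates $\nu$, so its error is at most

$$\int(Q-\nu)_+=1-\int\nu+\int(\nu-Q)_+,$$

which is bounded by (7). □

## B PROOF OF THE SHARP ASYMPTOTICS

In this appendix, implicit constants may depend on $D,L,P,Q$.

*Proof of Theorem 3.2.* We identify the field at scale $R$ and then follow lines backward from the target plate. Put $\alpha=D-2+k\ge1$, so that $g=R^{-\alpha-2}$. Note that $1\ll R\ll H$.

**The limiting flow.** Expand $N(x-x')$ in powers of $x'$. The term of degree $j\geq1$ is a nonzero multiple of the zonal harmonic of degree $j$, which is the reproducing kernel for harmonic polynomials of that degree. After integration against $P-Q$, the terms with $j<k$ vanish and the term $u$ does not. Thus $u$ is homogeneous of degree $-\alpha$, has mean zero on spheres, and

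$$\nabla N*(P-Q)=\nabla u+O(|x|^{-\alpha-2}).$$

Let $\tau(y)$ be the lifetime of the solution of $y'=\nabla u(y)$ in $\mathbb R^D\setminus\{0\}$. The speed is bounded outside any neighborhood of $0$. So a finite lifetime means convergence to $0$, and $\Omega=\{\tau<1\}$ is bounded. Since $\tau(ty)=t^{D+k}\tau(y)$, the set $\{\tau=1\}$ is null.

Along a trajectory $u$ increases, and Euler's identity gives

$$(|y|^2)'=-2\alpha\,u(y).\tag{8}$$

Hence $\Omega$ contains the nonempty open set $\{|y|^2<2\alpha u(y)\}$.

**The far field.** Let $F^\infty$ be the doubled field of the infinite chain. Write $G=\int_0^\infty p_t(x)\gamma_t(z)\,dt$, where $p_t$ and $\gamma_t$ are Gaussian densities of variance $t$. Poisson summation gives

$$\sum_{n\in\mathbb Z}\gamma_t(z-2nL)=\frac1{2L}\sum_{j\in\mathbb Z}e^{-\pi^2j^2t/(2L^2)}\cos(\pi jz/L).$$

Apply this to $\nabla G$, whose sum over $n$ converges absolutely. The mode $j=0$ contributes $(\nabla N/L,0)$. The other modes decay exponentially, because $|x|^2/(2t)+\pi^2j^2t/(2L^2)\ge\pi|j||x|/L$. Therefore

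$$LF^\infty=\big(-\nabla N*(P-Q),\,0\big)+O(e^{-|x|/L})\qquad(|x|\to\infty).\tag{9}$$

An omitted capacitor is neutral and lies at distance at least $(2|n|-1)L$ from the slab. Its field there is $O(|n|^{-D-1})$, with gradient $O(|n|^{-D-2})$. Summing over $|n|>C$ gives, uniformly in the slab,

$$F-F^\infty=O(g),\qquad\nabla(F-F^\infty)=O(g/H).\tag{10}$$

At $z=0$, the axial component of $F-F^\infty$ is $\Pi_H*Q$. This equals $g(1+o(1))$ for $|x|=O(R)$.

It follows that, locally uniformly in $y\ne0$ and uniformly in $z$,

$$\frac{F_z(Ry,z)}g\to1,\qquad\frac{LF_x(Ry,z)}{gR}\to-\nabla u(y),\qquad LR^\alpha\big(\Phi(Ry,z)-a_C\big)\to u(y)\tag{11}$$

for suitable constants $a_C$. The third limit follows by integrating the first two over a connected annulus.

Trace the line through $(Ry,L)$ backward, and write it as $(Ry_C(s),L(1-s))$. By (11), $y_C'=\nabla u(y_C)+o(1)$ on every compact annulus.

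**Points outside $\Omega$.** Let $f_C$ be the left side of (3). By (2),

$$Q_C-Q=\Pi_H*P-(T_C)_\#(\Pi_H*Q),\tag{12}$$

so $0\le f_C\le1$.

Put $b=\sup_{|y|\ge1}|\nabla u|$. For large $C$, no rescaled line can cross the annulus $1\le|y|\le b+3$ in unit time. Thus $f_C$ is supported in $\overline{B_{b+3}}$.

If $\tau(y)>1$, continuous dependence gives $y_C(1)\to y(1)\ne0$. The line then starts outside $\operatorname{supp}P$, and $f_C(y)=0$ for large $C$.

**Points inside $\Omega$.** Fix $\eta>0$ and $y\in\Omega$. By (8), there is a time $s_0<1$ with $0<|y(s_0)|<\eta$ and $u_0:=u(y(s_0))>0$. For large $C$, also $|y_C(s_0)|<\eta$.

We claim that $y_C$ stays in $B_\eta$ afterward. The exact potential $\Phi$ increases along the backward line, including inside the data region. So at a first return to $|y_C|=\eta$, (11) would give $u(y_C)\ge u_0-o(1)$. Then

$$(|y_C|^2)'=-2\alpha u(y_C)+o(1)<0,$$

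which is impossible at a first return from inside.

Hence $\Omega_C=\{y\in\Omega:|T_C^{-1}(Ry)|<\eta R\}$ satisfies $|\Omega_C|\to|\Omega|$. The background starting in $B_{\eta R}$ has mass at most $gR^D|B_\eta|$. By (12),

$$\int_\Omega f_C\ge\int_{\Omega_C}g^{-1}(\Pi_H*P)(Ry)\,dy-|B_\eta|\longrightarrow|\Omega|-|B_\eta|.$$

Letting $\eta\to0$ proves (3). Since $gR^D=R^{-k}$, the formula for $\varepsilon_C$ follows.

**Wasserstein error.** Every coupling must move mass from $x$ into $B_\rho$. Conversely, we may leave the common mass in place and couple the remainders arbitrarily. Thus

$$\int(|x|-\rho)_+^p\,(Q_C-Q)_+\le W_p^p(Q_C,Q)\le\int(|x|+\rho)^p\,(Q_C-Q)_+.$$

By (3) and the support bound, both sides are asymptotic to $R^{p-k}\int_\Omega|y|^p$.

**The case $k=\infty$.** The first term of (9) now vanishes for $|x|>\rho$. Apply Lemma A.1 with $r=DL\log C$. The first term of (7) is zero, and the second is $O(gr^D)$. The third is $O(gr^{D-1})$ by (9) and (10). □

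*Proof of Corollary 3.3.* In polar coordinates about $m$, we have $u=\mu r^{1-D}\cos\theta$ with $\mu=|m|/S_{D-1}$. Along $y'=\nabla u$, the ratio $r/\sin^{D-1}\theta$ is constant and $\theta'=-\mu r^{-D-1}\sin\theta$. Hence

$$\tau=\frac{r^{D+1}I(\theta)}{\mu\sin^{D^2-1}\theta},\qquad I(\theta)=\int_0^\theta\sin^{D^2-2}t\,dt.$$

Integrating over $\{\tau<1\}$ gives

$$|\Omega|=\frac{S_{D-2}}D\,\mu^{\frac D{D+1}}\int_0^\pi I^{-\frac D{D+1}}I'\,d\theta=\frac{D+1}D\,S_{D-2}\,\mu^{\frac D{D+1}}I(\pi)^{\frac1{D+1}}.$$

Multiplying by $g^{1/(D+1)}$ gives $\kappa_D$. The set $\Omega$ scales as $|m|^{1/(D+1)}$, so $\int_\Omega|y|$ is proportional to $|m|$. The Wasserstein claims follow from (4). □

## C PROOF OF THE DIMENSION-UNIFORM BOUNDS

Pointwise multipole estimates lose powers of $D$, so we average over spheres. For a radius $r$, put

$$\sigma=\frac r{\sqrt D},\qquad A=S_{D-1}r^{D-1},\qquad M(r)=\int_{B_r}\Pi_H,\qquad\|f\|_r=\int_{|x|=r}|f|\,dS.$$

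Since $\Pi_H$ is radially decreasing, $rM'\le DM$, and each background has mass at most $M(r)$ in $B_r$.

We write $x=r\omega$ and $\partial_r=\omega\cdot\nabla_x$. The symbol $\partial^j$ denotes any product of $j$ derivatives along fixed unit vectors of $\mathbb R^{D+1}$.

### C.1 The field on a distant sphere

**Lemma C.1 (Derivative bounds).** *Let $\sigma\ge100\rho$, and let $b\in\mathbb R^{D+1}$ with $|b|\le\rho$. For $0\le j\le4$,*

$$\int_{\mathbb R}\|\partial_r\partial^jG((\cdot,h)-b)\|_r\,dh\le K\sigma^{-j},\qquad\int_{\mathbb R}\|\partial^{j+1}G((\cdot,h)-b)\|_r\,dh\le\frac{K\sigma^{1-j}}r.$$

*For $j\le3$, the same bounds hold for $L\|\partial_r\partial^jV((\cdot,0)-b)\|_r$ and $L\|\partial^{j+1}V((\cdot,0)-b)\|_r$, respectively. Finally, for $|x'|\le\rho$,*

$$\|\Pi_H(\cdot-x')-\Pi_H\|_r\le K(\rho/\sigma)M'(r).$$

*Proof.* Let $a=(r\omega,h)$ and $U=a/|a|$. Consider a complex shift $\zeta=\sum_{i=0}^4\zeta_ie_i$, where the $e_i$ are real unit vectors, $\zeta_0e_0=b$, and $|\zeta_i|\le\sigma/100$. Then $(a-\zeta)\cdot(a-\zeta)=|a|^2(1+w)$, with

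$$|w|\le\frac1{50\sqrt D}\sum_i|U\cdot e_i|+\frac1{400D}\le\frac12.$$

Hence $|1+w|^{-(D+1)/2}\le Y:=\exp\big(1+\sqrt D\sum_i|U\cdot e_i|\big)$. For any unit vector $e$,

$$|\partial_eG(a-\zeta)|\le\frac{2(|a\cdot e|+\sigma)}{S_D|a|^{D+1}}\,Y.$$

By Cauchy's inequalities in $\zeta_1,\dots,\zeta_4$, each further derivative costs a factor $100/\sigma$.

On the cylinder $|x|=r$, the measure $r|a|^{-D-1}dS\,dh/S_D$ is normalized solid angle. Under it, $U$ is uniform on the unit sphere. Thus $\mathbb Ee^{t\sqrt D\,U\cdot e}\le e^{t^2/2}$, and each fixed moment of $Y$ is bounded by an absolute constant.

For $e=(\omega,0)$ we have $a\cdot e=r$, which gives the first bound. For fixed $e$,

$$|a\cdot e|=\sigma\sqrt D\,|U\cdot e|\,B^{-1/2},\qquad B=r^2/|a|^2\sim\mathrm{Beta}(D/2,1/2).$$

Since $\mathbb EB^{-3/4}\le K$ for all $D\ge2$, Hölder's inequality gives the second bound.

The bounds for $V$ follow by summing $2L|f(h_0)|\le\int_{|h-h_0|<L}(|f|+2L|f'|)\,dh$ over $h_0=2nL$ and using $L\le\sigma$.

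For the last claim, take $h=H$ and $e=x'/|x'|$. The same computation gives $|\Pi_H(x-\zeta e)|\le\Pi_H(x)\exp(1+\sqrt D|\omega\cdot e|)$ for complex $|\zeta|\le\sigma/100$. Apply the Schwarz lemma in $\zeta$ and average over $\omega$. □

**Lemma C.2 (Averaged far field).** *Let $\sigma\ge100\rho$ and $0\le z\le L$. Evaluate all fields at $(r\omega,z)$ with $\omega$ uniform. Put $\beta=(D-1)(1-M)+rM'\le D$. Then*

$$\mathbb E\,\big|LA\Phi-(1-M)\,m\cdot\omega\big|\le K\rho^2/r,\tag{13}$$

$$\mathbb E\,\big|LAF_r-\beta\,m\cdot\omega/r\big|\le K\rho^2/\sigma^2,\tag{14}$$

$$\mathbb E\,\big|AF_z-M'\big|\le K(\rho/\sigma)M'+K\rho^2/(\sigma^2r).\tag{15}$$

*Proof.* In (1), $V$ is evaluated within distance $\rho$ of $(x,0)$. Expand to first order about that point. The constant terms cancel and $\partial_zV(x,0)=0$, so the linear term is $-m\cdot\nabla_xV(x,0)$. By Lemma C.1, the remainder $\mathcal R$ satisfies

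$$L\|\mathcal R\|_r\le K\rho^2/r,\qquad L\|\partial_r\mathcal R\|_r\le K\rho^2/\sigma^2.$$

In the linear term, replace the sum $V(x,0)$ by $\frac1{2L}\int_{-H}^HG(x,h)\,dh$. For a summand $f$, this replacement changes the sum by at most $\int|f'|$. By Lemma C.1 and $L|m|\le2\rho^2$, the resulting error obeys the same two bounds.

Apply Gauss's law to $-\nabla G$ on $B_r\times(-H,H)$. The total flux is $2$ and the caps carry $2M$, so the side carries $2(1-M)$. The main term of $\Phi$ is therefore $(1-M)\,m\cdot\omega/(LA)$. This gives (13), and its radial derivative gives (14).

Estimate (15) follows from (6), the bound on $\partial^4V$, and the last claim of Lemma C.1. □

### C.2 The critical radius

**Lemma C.3 (Balance of fluxes).** *For every $r$, $M(r)\le2\sigma^2/H^2$. If $m\neq0$, let $r_*$ be the unique radius at which $M=|m|/\sigma$, and call this common value $\Lambda$. When $\delta$ is below an absolute constant, $M$ is convex on $[0,r_*]$, $\Lambda\le2\delta^{2/3}$, and $\Lambda$ is within absolute factors of the denominator in (5).*

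*Proof.* Put $\xi=H/\sigma$ and $y=(1+\xi^2/D)^{-1}$. With $B\sim\mathrm{Beta}(D/2,1/2)$, a change of variables in the beta integral gives

$$M=\Pr(B<y)=y^{D/2}\,\mathbb E\sqrt{\frac{1-B}{1-yB}}.$$

We have $1-yB\le(1-B)+(1-y)$ and $D(1-y)\le\min\{D,\xi^2\}$. Also, $\Pr(1-B\ge1/(4D))\ge c$ by the Paley–Zygmund inequality. Therefore

$$\frac{c\,y^{D/2}}{1+\min\{\xi,\sqrt D\}}\le M\le y^{D/2}\le\frac2{\xi^2}.\tag{16}$$

At $r_*$ we have $M=\delta\xi$, so (16) gives $\Lambda\le2\delta^{2/3}$. Since $y^{D/2}\ge e^{-\xi^2/2}$, it also forces $\xi\ge2$ for small $\delta$. Then $r_*^2\le(D-1)H^2/2$, and $M'\propto r^{D-1}(r^2+H^2)^{-(D+1)/2}$ is increasing up to this radius.

Put $l=\log(1/\delta)\ge1$, $t=\delta^{-1/(D+1)}$ and $\xi_1=t\sqrt{\min\{D,l\}}$. The denominator in (5) is $\delta\xi_1$. Since $M$ decreases in $\xi$, it suffices to show that $M\le\delta\xi_1$ at $\xi=3\xi_1$, and that $M\ge c\,\delta\xi_1$ at $\xi=\xi_1/3$.

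- If $D\le l$, then $t\ge e^{2/3}$ and $\delta\xi_1=\sqrt D\,t^{-D}$. At $3\xi_1$, (16) gives $M\le(3t)^{-D}$. At $\xi_1/3$, we have $1+t^2/9\le t^2/2$, so $M\ge c\,2^{D/2}t^{-D}/\sqrt D\ge c\,\delta\xi_1$.
- If $D>l$, then $1\le t\le e$. At $3\xi_1$, $M\le(1+9l/D)^{-D/2}\le10^{-l/2}\le\delta$. At $\xi_1/3\le\sqrt l$, $M\ge ce^{-l/2}/\sqrt l\ge c\,\delta\xi_1$. □

### C.3 Proof of Theorem 3.4

**Upper bounds.** For $\sigma\ge100\rho$, estimate (14) shows that the flux bound (7) is at most

$$M(r)+K|m|/\sigma+K\rho^2/\sigma^2.\tag{17}$$

Taking $\sigma=\rho^{1/3}H^{2/3}$ proves (a). If this $\sigma$ is below $100\rho$, then (a) is trivial.

For (b), let $\sigma_*=r_*/\sqrt D$ and introduce the small parameter

$$\chi=\frac{\rho^2}{|m|\sigma_*}=\frac{\Lambda\rho^2}{|m|^2}\le2K_0^{-2/3}.$$

We have $\delta\le8/K_0$, $\rho/\sigma_*\le2\chi$ and $\rho^2/\sigma_*^2=\chi\Lambda$. For large $K_0$, (17) at $r_*$ gives $\varepsilon_C\le K\Lambda$. By Lemma C.3, it remains to prove $\varepsilon_C\ge c\Lambda$.

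**A separating surface.** Put $Z=\sqrt D\,m\cdot\omega/|m|$. This variable is symmetric, with $\mathbb EZ^2=1$, $\mathbb EZ^4\le3$ and $\Pr(|Z|\le t)\le Kt$. In particular,

$$c_0:=\inf_{D\ge2}\mathbb E\min\{1/2,\,Z_+/4\}>0.$$

Fix $\eta=c_0/4$. Take $K_0$ large enough that $\Lambda\le1/2$ and Lemma C.2 applies on $[\eta r_*,r_*]$. Convexity gives $M(\eta r_*)\le\eta\Lambda$, so

$$\Delta:=\Lambda-M(\eta r_*)\in[\Lambda/2,\Lambda].$$

Define $r(s)$ for $s\in[0,1]$ by $M(r(s))=M(\eta r_*)+s\Delta$. Let $\Sigma$ be the surface $\{(r(s)\omega,Ls)\}$, which widens from radius $\eta r_*$ to radius $r_*$.

On every sphere with $\eta r_*\le r\le r_*$, (13) and Markov's inequality give

$$\Pr\big(\mathbf 1_{\Phi>0}\ne\mathbf 1_{Z>0}\big)\le\inf_{t>0}K(t+\chi/t)\le K\sqrt\chi.\tag{18}$$

**Flux through the target plate.** Let $\Gamma=\{x:\eta r_*<|x|<r_*,\ \Phi(x,L)>0\}$. This set is disjoint from $\operatorname{supp}Q$. By (15) and (18),

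$$\int_\Gamma F_z(x,L)\,dx\ge\Delta/2-K\sqrt\chi\,\Lambda.\tag{19}$$

**Flux through the surface.** The inward flux through $\Sigma\cap\{\Phi>0\}$ is

$$\mathcal I=\int_0^1\mathbb E\Big[\mathbf 1_{\Phi>0}\,\big(r'(s)AF_z-LAF_r\big)_+\Big]ds.$$

Since $r'M'=\Delta$, estimates (14) and (15) let us replace the expression in parentheses by $\Delta-X_s$, at total cost $K\chi\Lambda$. Here

$$X_s=\frac{\beta\,r_*}{D\,r(s)}\,\Lambda Z,\qquad\frac14\le\frac{\beta\,r_*}{D\,r(s)}\le\frac1\eta.$$

By (18) and Cauchy–Schwarz, replacing $\mathbf 1_{\Phi>0}$ by $\mathbf 1_{Z>0}$ costs at most $K\chi^{1/4}\Lambda$. Using $(\Delta-X_s)_+=\Delta-\min\{\Delta,X_s\}$, we obtain

$$\mathcal I\le\Delta/2-c_0\Lambda+K\chi^{1/4}\Lambda.\tag{20}$$

**Counting the lines.** The potential decreases along field lines, so a line ending in $\Gamma$ has $\Phi>0$ throughout. If it starts outside $\overline{B_{\eta r_*}}$, it must meet $\Sigma\cap\{\Phi>0\}$ from outside. By the area formula, such lines carry flux at most $\mathcal I$. The background starting inside $B_{\eta r_*}$ has mass at most $\eta\Lambda$.

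All remaining flux through $\Gamma$ comes from $P$. By (19) and (20),

$$\varepsilon_C\ge Q_C(\Gamma)\ge\big(c_0-\eta-K\chi^{1/4}\big)\Lambda\ge c_0\Lambda/2$$

once $K_0$ is large enough. □

## D PROOF FOR THE THINNED CHAIN

*Proof of Theorem 5.1.* We match moments on dyadic blocks and compare boundary fluxes with those of the plain chain.

**The weights.** Split $\{1,\dots,C\}$ into the $J$ blocks $I_q=\{q,\dots,2q-1\}$, for $q=1,2,4,\dots,2^{J-1}$. If $q\le3J$, keep $w_n=1$ on $I_q$. Otherwise $q\ge16$, and Carathéodory's theorem for cones gives weights $w_n\ge0$, at most $3J$ of them nonzero, with

$$\sum_{n\in I_q}(w_n-1)\,n^i=0,\qquad0\le i<3J.\tag{21}$$

Extend by $w_0=1$ and $w_{-n}=w_n$. At most $6J^2+1$ weights are nonzero.

**Analytic dependence on the position.** Put $\sigma=\rho^{1/3}H^{2/3}$ and $r=\sqrt D\,\sigma$. We may assume $\sigma\ge100\rho$, since otherwise the claim is trivial. Let $f(n)\in L^1(\partial\mathcal K)$ be the normal component of the doubled field of the $n$-th capacitor, with $\mathcal K$ as in Lemma A.1.

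For a modified block, let $n$ range over the complex disc $|n-3q/2|\le4q/5$. The axial distances from $\mathcal K$ to the plates of capacitors $\pm n$ have the form $h=(2n+\theta)L$, with $\theta\in[-1,1]$. They satisfy $|\sin\arg h|\le4/7$, and so $h_*:=\sqrt{\operatorname{Re}h^2}\ge|h|/2$.

For real $y$, we have $\operatorname{Re}(|y|^2+h^2)=|y|^2+h_*^2>0$. The kernels are therefore holomorphic in $n$, and

$$|\Pi_h(y)|\le2\,\Pi_{h_*}(y),\qquad|\omega\cdot\nabla_xG(y,h)|\le|\omega\cdot\nabla_xG(y,0)|.$$

The first inequality bounds the $L^1$ norm on the top and bottom of $\mathcal K$. The second bounds it on the side, by Lemma C.1 with $C=0$ and $j=0$. Hence $\|f(\pm n)\|_{L^1}\le K$ on the disc.

**The error.** On $I_q$ we have $|n-3q/2|\le q/2$. By Cauchy's inequalities, $f(\pm n)$ differs there from its Taylor polynomial of degree $3J-1$ by at most $K(5/8)^{3J}\le K4^{-J}$ in $L^1$.

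The polynomial cancels by (21), and $\sum_{I_q}|w_n-1|\le2q$. Summing over blocks gives

$$\Big\|\sum_{0<|n|\le C}(w_n-1)f(n)\Big\|_{L^1(\partial\mathcal K)}\le K2^{-J}\le KL/H.$$

Thinning therefore increases the flux bound (7) by at most $KL/H$. By (17) and Lemma C.3, the error of the thinned chain is at most

$$\frac{2\sigma^2}{H^2}+\frac{K\rho}\sigma+\frac{KL}H\le K\Big(\frac\rho H\Big)^{2/3}.\qquad\square$$
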